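# The optimal exponent of individual convergence for regularized stochastic quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast all test points of a stochastic first-order method can converge on the sum of a convex quadratic and an arbitrary simple convex regularizer. The gradient noise is assumed to have finite variance in the norm induced by $H^{-\alpha}$, where $H$ is the unknown Hessian and $0<\alpha\le1$. We prove that the optimal dimension-free exponent of the expected error is $\min\{\frac1{2-\alpha},\frac23\}$. For $\alpha\neq\frac12$ it is attained, without logarithmic losses, by a randomized horizon-free proximal method with averaging of fractional order. The lower bound holds for all randomized methods. Consequently, test points can match the rate of averaged iterates, uniformly in the dimension, if and only if $\alpha<\frac12$.

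## 1 Introduction

A stochastic gradient method usually produces two sequences: the test points, at which the oracle is called, and their averages, for which a rate is proved. If the test points are decisions that are actually implemented, it is their quality that counts. Nesterov and Shikhman [1] showed that in nonsmooth convex minimization the two sequences can be merged at no cost. Kungurtsev and Shikhman [2] carried this individual convergence over to stochastic composite problems, with the rate $\mathrm O(k^{-1/2})$. For a quadratic loss, however, averages can do much better. If the noise is small in the directions of small curvature, their rate improves up to $\mathrm O(1/k)$ [3], even in the presence of a regularizer [4]. Can the test points keep up?

In this paper we show that they can do so only up to a threshold. We measure the noise in the norm induced by $H^{-\alpha}$. Thus $\alpha=0$ is the usual variance condition, and $\alpha=1$ corresponds to [3,4]. The dimension-free rates in expectation are as follows.

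| noise exponent | averaged output ($g=0$, additive noise) | all test points (any regularizer $g$) |
|---|---|---|
| $0<\alpha<\frac12$ | $k^{-1/(2-\alpha)}$ | $\Theta(k^{-1/(2-\alpha)})$ |
| $\alpha=\frac12$ | $k^{-2/3}$ | between $(\ln k/k)^{2/3}$ and $k^{-2/3+\epsilon}$ |
| $\frac12<\alpha\le1$ | $k^{-1/(2-\alpha)}$ | $\Theta(k^{-2/3})$ |

The last column is our contribution. The upper bounds (Theorem 1) come from a method that uses only scalar weights and the Euclidean proximal map of the regularizer. Its test points are outputs of that map, so structure such as sparsity is not averaged away. The method is randomized. It needs $\alpha$ and bounds on the curvature, the noise and the initial error, but neither $H$ nor a horizon. The lower bounds (Theorem 2) hold already without a regularizer and with isotropic Gaussian noise, in a dimension that depends on the horizon.

We now place these results in the literature.

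- **Averaged iterates.** Rates under capacity conditions on the spectrum are derived in [5,6]. The averaging of [1] also underlies anytime online-to-batch conversion [7] and schedule-free methods [8].
- **Last iterates.** Ge et al. [9] show that SGD with polynomially decaying steps cannot beat $k^{-1/2}$ on least squares, up to a logarithm. Schedules tuned to a known horizon do better at that one iterate [9,10].
- **All test points.** Their cumulative error was studied by Lai and Robbins [11]. The online Newton step [12] makes it small for exp-concave sample losses, whose gradients reveal the curvature. Under our noise condition alone, we know of no earlier dimension-free guarantee for all test points that beats $k^{-1/2}$.

Several of our tools have antecedents. The basic step is a long-memory relative of the primal-dual method of [13], with weights from discretized fractional calculus [14]. Yarotsky [15] used long memory to accelerate SGD on unregularized quadratics under sampling noise. We handle the regularizer with a multiplier of Zames and Falb [16], a technique brought to optimization in [17]. The lower bound combines Carleman's resolvent inequality with a reduction to linear methods in the spirit of [18,19].

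## 2 Regularized fractional method

Our problem is
$$
\min_{x\in\mathbb R^n}F(x)=\bar f(x)+g(x),\qquad \bar f(x)=\tfrac12\langle Hx,x\rangle+\langle h,x\rangle,\qquad 0\preceq H\preceq LI. \tag{1}
$$
The data $H,h$ are unknown. The function $g$ is proper, closed and convex, and its Euclidean proximal map is computable. We write $\|u\|_S^2=\langle Su,u\rangle$ and make two assumptions, with known $L,R,\sigma>0$ and $\alpha\in(0,1]$.

**(i)** Problem (1) has a solution $x_*$. We are given $x_0$ and $g'(x_0)\in\partial g(x_0)$ with
$$
\|x_0-x_*\|\le R,\qquad \|\nabla\bar f(x_0)+g'(x_0)\|\le LR .
$$

**(ii)** At $x\in\operatorname{dom}(g)$ the oracle returns $w(x,\xi)$ for a fresh sample $\xi$. The noise $\eta=w(x,\xi)-\nabla\bar f(x)$ has mean zero, and
$$
\mathbb E\left\langle (H/L)^{-\alpha}\eta,\eta\right\rangle\le\sigma^2\left(1+\frac{\|x-x_0\|^2}{R^2}\right). \tag{2}
$$

For singular $H$, condition (2) includes the requirement that $\eta$ lies in the range of $H$. Note that (2) implies the same condition for every smaller $\alpha$.

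The $k$-th *test point* $x_k$ of a method is the point of its $k$-th oracle call. It is a measurable function of the previous answers and of an independent random seed. We set
$$
\nu=\frac{\sigma^2}{L^2R^2},\qquad p=\min\left\{\frac1{2-\alpha},\frac23\right\}.
$$
The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $\alpha$. For matrices they refer to the semidefinite order.

To state the method, let $\alpha\ne\frac12$. If $\alpha=1$, we replace it by $\frac34$, which changes neither $\nu$ nor $p$. Put
$$
(\beta,\kappa)=\left(\tfrac1{2-2\alpha},\,0\right)\ \text{ if }\alpha<\tfrac12,\qquad (\beta,\kappa)=\left(1,\,\alpha-\tfrac12\right)\ \text{ if }\alpha>\tfrac12 .
$$
In both cases,
$$
\tfrac12<\beta\le1,\qquad 0\le\kappa<\tfrac12,\qquad 1-2\kappa=2\beta(1-\alpha),\qquad p=\frac{2\beta}{1+2\beta}. \tag{3}
$$

The method runs in stages with a memory length $m\ge64$. Let $\rho=1-\frac1m$ and $\delta(z)=1-\rho z$. Using principal powers, define
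$$
K(z)=\frac{1+m^{-\kappa}}2\cdot\frac{1+\delta(z)^\kappa}{1+(m\delta(z))^{-\kappa}}\cdot\delta(z)^{-\beta},\qquad D(z)=\frac1{K(z)} .
$$
Both functions are analytic for $|z|<1/\rho$, and $K(0)=1$. For $\alpha<\frac12$ we simply have $K=\delta^{-\beta}$, a discounted summation of order $\beta$. The weights and parameters of a stage are given by
$$
K-D=\sum_{\ell\ge1}a_\ell z^\ell,\qquad 1-D=\sum_{\ell\ge1}b_\ell z^\ell,\qquad A=K(1)-D(1),\qquad \mu=\frac{2L\,D(1)}{A}.
$$
Since $2\le m^\beta/4\le K(1)\le m^\beta$, we have
$$
A\asymp m^\beta,\qquad \mu\asymp Lm^{-2\beta}. \tag{4}
$$
The integer $M$ below will depend only on $\alpha$.

> **Regularized Fractional Method (RFM)**
>
> **0.** Initialize $y_0=x_0$, $q_0=g'(x_0)$. For $m=64,128,256,\dots$ perform Steps 1–3 with $J=Mm$ and $B=\lceil M\nu m^{2\beta}\rceil$.
>
> **1.** For $j\le0$ set $y_j=y_0$, $q_j=q_0$, $w_j=-q_0-\mu(y_0-x_0)$.
>
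> **2.** For the rounds $j=1,\dots,J$:
>
> - Average: $\ s_j=\sum_{\ell\ge1}a_\ell w_{j-\ell}$ and $\bar y_j=x_0+\sum_{\ell\ge1}b_\ell(y_{j-\ell}-x_0)$.
> - Forecast: $\ y_j=\arg\min_y\{\langle s_j,y\rangle+Ag(y)+L\|y-\bar y_j\|^2\}$.
> - Record the subgradient $q_j=-\big(s_j+2L(y_j-\bar y_j)\big)/A\in\partial g(y_j)$.
> - Sample: let $w_j$ be the mean of $B$ oracle answers at $y_j$.
>
> **3.** Draw $j$ uniformly from $\{1,\dots,J\}$, and take $(y_j,q_j)$ as the next $(y_0,q_0)$.

The sums in Step 2 reduce to finite ones, because the past is constant and the total weights are known. A stage stores $\mathrm O(m)$ vectors.

The oracle calls follow a random clock. Number the rounds of all stages consecutively, and let $N_t$ be the sum of the batch sizes of the first $t$ rounds. Draw $\theta$ uniformly from $[1,2]$ once. All calls with $k\in(\theta N_{t-1},\theta N_t]$ are made at the forecast of round $t$, and this defines $x_k$. Only the first $B$ answers of a round are used, so the sequence of forecasts is independent of $\theta$. The clock will convert a bound on the mean error of a stage into a bound for every fixed $k$.

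## 3 Convergence analysis

We first collect properties of $K$. Let $\Delta=\{|z|\le1+\frac1{2m}\}$. On the unit circle we write $z=e^{i\omega}$ with $|\omega|\le\pi$, and
$$
r=|\omega|+\frac1m,\qquad \vartheta(r)=r^\kappa+(mr)^{-\kappa},\qquad \psi(r)=\frac{r^\beta}{\vartheta(r)} .
$$
Integrals without limits are over $\omega\in[-\pi,\pi]$. A power series $G=\sum_{\ell\ge0}G_\ell z^\ell$ acts on sequences by $(Gu)_j=\sum_\ell G_\ell u_{j-\ell}$. For a sequence supported on $j\ge1$ we put $\hat u=\sum_j u_jz^j$. The indicator of $\{j\le0\}$ is denoted by $\mathbb 1_-$.

**Lemma 1.**

(a) *On $\Delta$ we have $|K|\asymp|\delta|^{-\beta}$. On the unit circle, $|K|\asymp r^{-\beta}$ and $\operatorname{Re}K\gtrsim1/\psi(r)$.*

(b) *The multiplier $Z(\omega)=\sum_{\ell=1}^m\frac{\psi(1/\ell)}{\ell}|1-z^\ell|^2$ satisfies $Z\lesssim\psi(r)\,\omega^2/r^2$ for all $\omega$, and $Z\gtrsim\psi(r)$ for $|\omega|\ge\frac1m$.*

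(c) *If $G$ is analytic near $\Delta$, then $\sum_{j\ge1}|(G\mathbb 1_-)_j|^2\lesssim m\max_\Delta|G|^2$.*

*Proof.* (a) On $\Delta$ we have $\operatorname{Re}\delta\ge\frac1{2m}$ and $|\delta|\le2$. Hence $|1+\delta^\kappa|$ and $|1+(m\delta)^{-\kappa}|$ lie in $[1,3]$. On the unit circle, $|\delta|^2=m^{-2}+\rho|1-z|^2\asymp r^2$. This proves the bounds on $|K|$.

It remains to show $\cos\arg K\gtrsim\vartheta(r)$. For $\kappa=0$ this follows from $|\arg K|\le\beta\pi/2$ and $\beta<1$. Let $\kappa>0$, so that $\beta=1$. By symmetry we may assume $\varphi=\arg\delta\in[0,\frac\pi2)$. For $0<t\le2$,
$$
\kappa\varphi\ge\arg(1+te^{i\kappa\varphi})\ge\frac{t\sin\kappa\varphi}{3}\ge\frac{t\kappa\varphi}5 .
$$
Applying this with $t=|\delta|^\kappa$ and $t=|m\delta|^{-\kappa}$ gives
$$
0\le(1-2\kappa)\varphi\le-\arg K\le\frac\pi2\left(1-\frac\kappa5\vartheta(|\delta|)\right).
$$
Thus $\cos\arg K\ge\frac\kappa5\vartheta(|\delta|)\gtrsim\vartheta(r)$.

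(b) The logarithmic derivative $t\psi'(t)/\psi(t)$ lies in $[\beta-\kappa,\beta+\kappa]\subset[\frac12,\frac32]$. For $\ell\le1/r$ we therefore have $\psi(1/\ell)\le\psi(r)(\ell r)^{-3/2}$, and we use $|1-z^\ell|\le\ell|\omega|$. For $1/r<\ell\le m$ we have $\psi(1/\ell)\le\psi(r)(\ell r)^{-1/2}$, and we use $|1-z^\ell|\le\min\{2,m|\omega|\}\lesssim|\omega|/r$. Summation gives the upper bound.

For $|\omega|\ge\frac1m$, keep only the terms with $\ell\le\lceil1/|\omega|\rceil\le m$. They satisfy $\ell|\omega|\le\pi$, so $|1-z^\ell|\ge\frac2\pi\ell|\omega|$. They also satisfy $\psi(1/\ell)\gtrsim\psi(r)$. Their sum is $\gtrsim\psi(r)$.

(c) The generating function of $((G\mathbb 1_-)_j)_{j\ge1}$ is $z\,\frac{G(1)-G(z)}{1-z}$. By Cauchy's estimate for $G'$, its modulus on the unit circle is $\lesssim\min\{m,1/|\omega|\}\max_\Delta|G|$. Parseval's identity concludes the proof. ∎

Now fix a stage. Let $x_\mu$ minimize $F_\mu=F+\frac\mu2\|\cdot-x_0\|^2$. Then $\|x_\mu-x_0\|\le R$, and $q_\mu=-\nabla\bar f(x_\mu)-\mu(x_\mu-x_0)$ belongs to $\partial g(x_\mu)$. Put
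$$
S=H+\mu I,\qquad e_j=y_j-x_\mu,\qquad v_j=A(q_j-q_\mu),\qquad \eta_j=w_j-\nabla\bar f(y_j).
$$
Monotonicity of $\partial g$ gives
$$
\langle v_j,e_j\rangle\ge0,\qquad \langle v_j-v_{j-\ell},\,e_j-e_{j-\ell}\rangle\ge0 . \tag{5}
$$
We measure progress by the residual
$$
\pi_j=\nabla\bar f(y_j)+q_j+\mu(y_j-x_0)=Se_j+v_j/A\in\partial F_\mu(y_j),\qquad \Pi_j=\|\pi_j\|_{S^{-1}}^2 .
$$
It satisfies
$$
\|e_j\|_S^2\le\Pi_j,\qquad \mu\|y_j-x_0\|^2\le2\Pi_j+2\mu R^2,\qquad F(y_j)-F(x_*)\le\tfrac12\Pi_j+\tfrac12\mu R^2. \tag{6}
$$
The first inequality follows from (5) and implies the second. The third follows from
$$
F_\mu(x_*)\ge F_\mu(y_j)+\langle\pi_j,x_*-y_j\rangle+\tfrac12\|x_*-y_j\|_S^2\ge F_\mu(y_j)-\tfrac12\Pi_j .
$$

The next lemma is the core of the analysis. It says that the noise does not accumulate within a stage, whatever the regularizer.

**Lemma 2.** *With a constant independent of $M$,*
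$$
\sum_{j=1}^J\mathbb E\,\Pi_j\lesssim m\,\mathbb E\,\Pi_0+\frac1L\sum_{j=1}^J\mathbb E\left\langle(H/L)^{-\alpha}\eta_j,\eta_j\right\rangle .
$$

*Proof.* All iterates have finite second moments, by (2) and the nonexpansiveness of the proximal map. Until the last step we argue along a fixed sample path.

For the analysis, continue Step 2 beyond $j=J$ with exact gradients. Then $\eta=\eta^+-\mathbb 1_-\pi_0$, where $\eta^+$ is supported on $\{1,\dots,J\}$. The identity
$$
2L\,D(y-x_0)+Aq+(K-D)w=0
$$
holds for $j\ge1$ by Step 2, and for $j\le0$ by Step 1 and the definition of $\mu$. The constant sequences $x_\mu$, $q_\mu$, $\nabla\bar f(x_\mu)$ satisfy it too. Subtracting, we obtain on all of $\mathbb Z$
$$
Pe+v+(K-D)\eta=0,\qquad\text{where } P=KH+D\,(2LI-H). \tag{7}
$$

On the unit circle define $W=H+|D|^2(2LI-H)$. Lemma 1(a) and (4) give
$$
W\asymp H+Lr^{2\beta}I,\qquad S\lesssim W\lesssim(mr)^{2\beta}S,\qquad |K-D|\lesssim r^{-\beta}. \tag{8}
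$$
We have $\operatorname{Re}D=|D|^2\operatorname{Re}K$. Diagonalizing $H$ also shows that $\|Pc\|_{W^{-1}}\le|K|\,\|c\|_W$ for $c\in\mathbb C^n$. Together with (8), this yields
$$
\operatorname{Re}\langle Pc,c\rangle=\operatorname{Re}K\,\|c\|_W^2,\qquad \|Pc\|_{S^{-1}}\lesssim m^\beta\|c\|_W,\qquad \|(K-D)c\|_{S^{-1}}\lesssim m^\beta\|c\|_{W^{-1}}. \tag{9}
$$

Let $\chi_j=\rho^{\max\{j,0\}}$. Then $\chi=(m\delta)^{-1}\mathbb 1_-$ and $\sum_{j\ge1}\chi_j^2\le m$. The sequence $d=e-\chi e_0$ vanishes for $j\le0$. Set
$$
\mathcal E=\int\|\hat d\|_W^2\,d\omega,\qquad \mathcal N=\int r^{-2\kappa}\|\hat\eta^+\|_{W^{-1}}^2\,d\omega,\qquad \mathcal I=\mathcal N+m\Pi_0 .
$$
We will show that $d$ is square summable and that $\mathcal E\lesssim\mathcal I$.

**Estimation of the input.** By (7), $v=-Pd-u$ with
$$
u=\Big(\frac K{m\delta}\mathbb 1_-\Big)He_0+\Big(\frac D{m\delta}\mathbb 1_-\Big)(2LI-H)e_0-\big((K-D)\mathbb 1_-\big)\pi_0+(K-D)\eta^+ .
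$$
On $\Delta$, the functions $K/(m\delta)$ and $K-D$ have modulus $\lesssim m^\beta$, while $|D/(m\delta)|\lesssim m^{-\beta}$. By (4) and (6),
$$
\|He_0\|^2_{S^{-1}}\le\Pi_0,\qquad \|(2LI-H)e_0\|^2_{S^{-1}}\le(2L/\mu)^2\,\Pi_0\lesssim m^{4\beta}\Pi_0 .
$$
Apply Lemma 1(c) to the first three terms of $u$, and Parseval's identity with (9) to the last. This gives
$$
\sum_{j\ge1}\|u_j\|_{S^{-1}}^2\lesssim m^{2\beta}\mathcal I . \tag{10}
$$

**Estimation of the low frequencies.** Summing the first inequality in (5) yields
$$
\sum_{j=1}^N\langle(Pd)_j,d_j\rangle\le-\sum_{j=1}^N\langle u_j,d_j+\chi_je_0\rangle-\sum_{j=1}^N\langle(Pd)_j,\chi_je_0\rangle .
$$
Let $d^N$ be $d$ truncated after the index $N$, and let $\mathcal E_N=\int\|\hat d^N\|_W^2\,d\omega$. Since $(Pd)_j$ involves only indices up to $j$, we may replace $d$ by $d^N$ above. On the left we use Parseval's identity. On the right we use the Cauchy–Schwarz inequality for the norms of $S$ and $S^{-1}$, together with (6) and (8)–(10). We obtain
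$$
\int\operatorname{Re}K\,\|\hat d^N\|_W^2\,d\omega\lesssim m^\beta\left(\sqrt{\mathcal I\mathcal E_N}+\mathcal I\right).
$$
The function $\operatorname{Re}K$ has a positive minimum on the circle, so $\mathcal E_N$ is bounded in $N$. Hence $d$ is square summable, and we may let $N\to\infty$. For $|\omega|\le\frac1m$, Lemma 1(a) gives $\operatorname{Re}K\gtrsim m^\beta$. Therefore
$$
\int_{|\omega|\le1/m}\|\hat d\|_W^2\,d\omega\lesssim\sqrt{\mathcal I\mathcal E}+\mathcal I . \tag{11}
$$

**Estimation of the high frequencies.** Here we compare the trajectory with its own shifts. The differences $e_j-e_{j-\ell}$ and $\eta_j-\eta_{j-\ell}$ are square summable and vanish for $j\le0$. Their generating functions are $(1-z^\ell)\tilde e$ and $(1-z^\ell)\tilde\eta$, where
$$
\tilde e=\hat d-\frac{z}{m(1-z)\delta}\,e_0,\qquad \tilde\eta=\hat\eta^++\frac z{1-z}\,\pi_0 .
$$
Sum the second inequality in (5) over $j$ and insert (7). By Parseval's identity and (9),
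$$
\int|1-z^\ell|^2\Big(\operatorname{Re}K\,\|\tilde e\|_W^2+\operatorname{Re}\langle(K-D)\tilde\eta,\tilde e\rangle\Big)d\omega\le0 .
$$
Multiply by $\psi(1/\ell)/\ell$, sum over $\ell\le m$, and apply Young's inequality:
$$
\int Z\operatorname{Re}K\,\|\tilde e\|_W^2\,d\omega\le\int Z\,\frac{|K-D|^2}{\operatorname{Re}K}\,\|\tilde\eta\|_{W^{-1}}^2\,d\omega .
$$
Lemma 1(a),(b) and (8) turn this into
$$
\int_{|\omega|\ge1/m}\|\tilde e\|_W^2\,d\omega\lesssim\int\frac{\omega^2}{r^2\vartheta(r)^2}\|\tilde\eta\|_{W^{-1}}^2\,d\omega\lesssim\mathcal N+\Pi_0\int\frac{(mr)^{2\kappa}}{r^2}\,d\omega\lesssim\mathcal I .
$$
We used $\vartheta\ge r^\kappa$ for the term with $\hat\eta^+$, then $\vartheta\ge(mr)^{-\kappa}$ for the term with $\pi_0$, and finally $\kappa<\frac12$.

For $|\omega|\ge\frac1m$ we also have $\|\hat d-\tilde e\|_W^2\lesssim m^{-2}r^{-4}(mr)^{2\beta}\Pi_0\le r^{-2}\Pi_0$. The integral of this bound is $\lesssim m\Pi_0$. Hence
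$$
\int_{|\omega|\ge1/m}\|\hat d\|_W^2\,d\omega\lesssim\mathcal I . \tag{12}
$$

Adding (11) and (12) gives $\mathcal E\lesssim\sqrt{\mathcal I\mathcal E}+\mathcal I$, so $\mathcal E\lesssim\mathcal I$. Since $\pi=S(d+\chi e_0)-(Pd+u)/A$, the bounds (4), (6) and (8)–(10) imply
$$
\sum_{j\ge1}\Pi_j\lesssim\mathcal N+m\Pi_0 . \tag{13}
$$

**Estimation of the noise.** The vectors $\eta_1,\dots,\eta_J$ are martingale differences, and $W$ is deterministic. Therefore
$$
\mathbb E\,\mathcal N=\sum_{j=1}^J\mathbb E\left\langle\Big(\int r^{-2\kappa}W^{-1}d\omega\Big)\eta_j,\eta_j\right\rangle .
$$
Consider an eigenspace of $H$ with eigenvalue $\lambda>0$. By (8), the matrix in parentheses is bounded there by a constant times
$$
\int_0^\infty\frac{r^{-2\kappa}\,dr}{\lambda+Lr^{2\beta}}\asymp\frac1L\left(\frac\lambda L\right)^{\frac{1-2\kappa}{2\beta}-1}=\frac1L\left(\frac\lambda L\right)^{-\alpha}.
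$$
The convergence of the integral and the last equality both follow from (3). Taking expectations in (13) completes the proof. ∎

**Theorem 1.** *Let $\alpha\in(0,1]$ with $\alpha\neq\frac12$. There is an integer $M$, depending only on $\alpha$, such that under (i) and (ii) the test points of (RFM) satisfy, for all $k\ge1$,*
$$
\mathbb E[F(x_k)]-F(x_*)\lesssim LR^2\left(\frac1{k^{2\beta}}+\Big(\frac\nu k\Big)^{p}\right). \tag{14}
$$
*The expectation is over the samples and the random choices of the method. The constant depends neither on $n$ nor on $g$.*

*Proof.* Until $M$ is fixed, all implied constants are independent of it.

**Estimation of one stage.** Let $\bar\Pi=\frac1J\sum_{j=1}^J\mathbb E\,\Pi_j$. The choice of $B$ and (4) give $\sigma^2/(LB)\lesssim\mu R^2/M$. Hence Lemma 2, (2) and (6) yield a constant $c_1$ with
$$
\bar\Pi\le\frac{c_1}M\left(\mathbb E\,\Pi_0+\mu R^2+\bar\Pi\right). \tag{15}
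$$

**Estimation of the restarts.** In the first stage $\mu\asymp L$, so (i) gives $\Pi_0\le L^2R^2/\mu\lesssim\mu R^2$.

Suppose that some stage satisfies $\bar\Pi\le\mu R^2$, and mark the next stage by a prime. Then $\mu'\asymp\mu$ and $S'\asymp S$. For the index $j$ drawn in Step 3 we have $\pi_0'=\pi_j+(\mu'-\mu)(y_j-x_0)$. By (6),
$$
\mathbb E\,\Pi_0'\lesssim\bar\Pi+\mu R^2\lesssim\mu'R^2 .
$$
In both situations a stage thus starts with $\mathbb E\,\Pi_0\le c_2\mu R^2$ for a constant $c_2$. Fix $M=\lceil c_1(c_2+2)\rceil$. Induction with (15) shows that $\bar\Pi\le\mu R^2$ in every stage. By (6),
$$
\sum_{j=1}^J\big(\mathbb E[F(y_j)]-F(x_*)\big)\le J\mu R^2 . \tag{16}
$$

**Estimation of a single test point.** Fix $k$ and a round $t$ with batch size $B$. Suppose that call $k$ belongs to round $t$ for two values $\theta<\theta'$ of the clock. Then $\theta'N_{t-1}<k\le\theta N_t$, so $\theta'-\theta\le2B/N_t\le4B/k$. Hence call $k$ belongs to this round with probability at most $4B/k$, independently of the forecasts.

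Let $T_m=JB$ for the stage with memory $m$. Then $2T_m\le T_{2m}\le8T_m$. A stage that can contain call $k$ satisfies $k\le4T_m\lesssim m+\nu m^{1+2\beta}$. By (3) and (4), its value of $\mu R^2$ is at most a constant times the right-hand side of (14).

Unless it is the first stage, it also satisfies $T_m\le8T_{m/2}\le8k$. There are at most six stages with $k/4\le T_m\le8k$. By (16), each contributes at most $\frac{4B}kJ\mu R^2\le32\mu R^2$ to the expected error of $x_k$. The first stage, if it can contain call $k$, contributes at most $64M\mu R^2$. Adding these contributions gives (14). ∎

## 4 Lower complexity bound

We now show that the term $LR^2(\nu/k)^p$ in (14) is unavoidable. The bound concerns the mean error of the first $T$ test points, and it holds even if the method knows $T$.

**Theorem 2.** *Let $\alpha\in(0,1]$, and let $\varepsilon=\nu/T$ be smaller than a suitable absolute constant. For every randomized method there are a dimension $n$ and an instance satisfying (i) and (ii), with $g=0$ and additive isotropic Gaussian noise, such that*
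$$
\frac1T\sum_{k=1}^T\big(\mathbb E[F(x_k)]-F(x_*)\big)\gtrsim LR^2\cdot
\begin{cases}
\varepsilon^{1/(2-\alpha)},&\alpha<\frac12,\\[2pt]
\big(\varepsilon\ln\frac1\varepsilon\big)^{2/3},&\alpha=\frac12,\\[2pt]
\varepsilon^{2/3},&\alpha>\frac12 .
\end{cases}
$$

*Proof.* By scaling we may assume $L=R=1$, $x_0=0$ and $\sigma^2=\nu$.

In this proof $\mu\in(0,\frac12)$ is a free parameter. Let $\varphi$ be analytic near the closed right half-plane, with $\varphi(1)=1$ and $\mu(1+|\varphi|^2)\le1$ on that half-plane. Both $\mu$ and $\varphi$ are chosen at the end. For a standard Cauchy random variable $Y$, put
$$
\Lambda=\mu\big(1+|\varphi(iY)|^2\big)\in[\mu,1],\qquad \Theta=4\mu\big(\operatorname{Re}\varphi(iY)\big)^2 .
$$
Let $\Gamma>0$ satisfy $\Gamma\ge\mathbb E[\Theta\Lambda^{-\alpha}]$.

**Estimation for linear methods.** For a real strictly lower triangular $T\times T$ matrix $C$ and the all-ones vector $\mathbf 1$, define
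$$
U(z)=\frac1T\left\|(I+zC)^{-1}\mathbf 1\right\|^2,\qquad V(z)=\left\|(I+zC)^{-1}C\right\|_F^2 .
$$
These functions will describe the bias and the variance of the test points. We claim that, for every such $C$,
$$
T\,\mathbb E[\Lambda U(\Lambda)]+\frac\nu\Gamma\,\mathbb E[\Theta\Lambda V(\Lambda)]\ge\min\left\{e^{-2}\mu T,\ \frac\nu\Gamma\right\}. \tag{17}
$$

For $z\in\mathbb C$ and $\lambda\in\mathbb R$, write $I+zC=(I+\lambda C)X$ with $X=I+(z-\lambda)(I+\lambda C)^{-1}C$. Then $\det X=1$ and $\|X\|_F^2=T+|z-\lambda|^2V(\lambda)$. So $\|X^{-1}\|^2$ is the product of the $T-1$ largest squared singular values of $X$. Bounding each factor $t$ by $e^{t-1}$ gives Carleman's inequality $\|X^{-1}\|^2\le\exp(1+|z-\lambda|^2V(\lambda))$. Hence
$$
\ln U(z)\le\ln U(\lambda)+1+|z-\lambda|^2V(\lambda). \tag{18}
$$

The function $\zeta\mapsto\ln U\big(\mu(1-\varphi(\zeta)^2)\big)$ is bounded and continuous on the closed right half-plane. It is subharmonic, being the logarithm of a sum of squared moduli of analytic functions. It vanishes at $\zeta=1$, and the harmonic measure of that point is the law of $iY$. Moreover,
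$$
\big|\mu(1-\varphi(iY)^2)-\Lambda\big|^2=4\mu^2|\varphi(iY)|^2\big(\operatorname{Re}\varphi(iY)\big)^2\le\Theta\Lambda .
$$
By (18) and Jensen's inequality,
$$
0\le\mathbb E\ln U\big(\mu(1-\varphi(iY)^2)\big)\le\ln\mathbb E[U(\Lambda)]+1+\mathbb E[\Theta\Lambda V(\Lambda)] .
$$
Thus $\mathbb E[\Theta\Lambda V(\Lambda)]\ge1$ or $\mathbb E[U(\Lambda)]\ge e^{-2}$. This proves (17).

**Construction of the instance.** On the real line, $U$ and $V$ are polynomials of degree less than $2T$. By Carathéodory's theorem, we can replace the law of $(\Lambda,\Theta)$ by one with finitely many atoms in its range, keeping the expectations of $\Theta\Lambda^{-\alpha}$ and of $\Lambda^d$, $\Theta\Lambda^d$ for $d\le2T$. Then (17) still holds for every $C$. Denote the atoms by $(\lambda_i,\theta_i)$ and their probabilities by $p_i$.

Take a large integer $n_0$, and then $\tau>0$ with $\tau^2n_0\sum_i\lambda_i^{-\alpha}\le\nu/2$. Let $H$ be block diagonal with blocks $\lambda_iI$ of sizes
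$$
n_i=n_0+\left\lfloor\frac{\nu p_i\theta_i}{2\Gamma\tau^2}\right\rfloor .
$$
Then
$$
\tau^2n_i\ge\frac{\nu p_i\theta_i}{2\Gamma},\qquad \tau^2\operatorname{tr}H^{-\alpha}\le\nu . \tag{19}
$$
Let $\xi_0,\dots,\xi_T$ be independent standard Gaussian vectors. The $i$-th block of $x_*$ is $\sqrt{p_i/(2n_i)}$ times the $i$-th block of $\xi_0$. The $k$-th oracle answer is $w_k=H(x_k-x_*)+\tau\xi_k$, which satisfies (2) by (19).

We present this problem to the method in coordinates rotated by an independent Haar orthogonal matrix $O$. If the method proposes $\tilde x_k$, then $x_k=O\tilde x_k$, and the method receives $O^Tw_k$. Given $O$ and $x_*$, the noise it sees is still isotropic Gaussian.

**Reduction to linear methods.** Condition on the seed and on $\xi_0,\dots,\xi_T$. The matrix $O$ enters the interaction only through the products $O\tilde x_k$ and $O^Tw_k$. Before call $k$, these products determine $O^T$ on $\mathcal V_k=\operatorname{span}\{x_j,w_j:j<k\}$. By invariance of the Haar measure, $O$ is conditionally uniform among the orthogonal matrices consistent with them.

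So the component of $x_k$ orthogonal to $\mathcal V_k$ has a known length and a uniformly random direction. We can generate this direction by projecting a fresh standard Gaussian vector $\xi_k'$ onto $\mathcal V_k^\perp$. By induction,
$$
x_k=-\sum_{j<k}C_{kj}w_j+\sum_{j\le k}C'_{kj}\xi_j' ,
$$
where $\xi_0,\dots,\xi_T,\xi_1',\dots,\xi_T'$ are independent. The coefficients may depend on all these vectors in an arbitrary way.

Let $\mathcal G$ be the event that, for every $i$, the Gram matrix of the $i$-th blocks of these $2T+1$ vectors lies between $\frac{n_i}2I$ and $2n_iI$. By the law of large numbers, $\mathbb P(\mathcal G)\ge\frac12$ for large $n_0$. On $\mathcal G$ we have $\|x_*\|^2\le\sum_ip_i=1$.

Let $E_i$, $\Xi_i$, $\Xi_i'$ be the matrices whose $k$-th rows are the $i$-th blocks of $x_k-x_*$, $\xi_k$, $\xi_k'$. With $x_{*,i}$ denoting the $i$-th block of $x_*$,
$$
E_i=(I+\lambda_iC)^{-1}\left(-\mathbf 1x_{*,i}^T-\tau C\,\Xi_i+C'\Xi_i'\right).
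$$
On $\mathcal G$, whatever the coefficients are, this implies
$$
\|E_i\|_F^2\ge\frac{n_i}2\left(\frac{p_i}{2n_i}\,T\,U(\lambda_i)+\tau^2V(\lambda_i)\right).
$$
By (17) and (19), on $\mathcal G$ we get
$$
\sum_{k=1}^T\big(F(x_k)-F(x_*)\big)=\frac12\sum_i\lambda_i\|E_i\|_F^2\ge\frac18\min\left\{e^{-2}\mu T,\ \frac\nu\Gamma\right\}.
$$
Hence some realization of $(O,x_*)$ with $\|x_*\|\le1$ has expected mean error $\gtrsim\min\{\mu,\varepsilon/\Gamma\}$. This instance satisfies (i) and (ii).

**Choice of $\varphi$.** Put $Q=(2\mu)^{-1/2}>1$. The condition $\mu(1+|\varphi|^2)\le1$ holds whenever $|\varphi|\le Q$.

*Case $\alpha<\frac12$.* Take $\varphi\equiv1$, $\Gamma=4\mu^{1-\alpha}$ and $\mu=\varepsilon^{1/(2-\alpha)}$.

*Case $\alpha>\frac12$.* Take $\varphi(\zeta)=Q\zeta/(Q-1+\zeta)$. Then $|\varphi|\le Q$, and
$$
\mathbb E[\Theta\Lambda^{-\alpha}]\le\mathbb E[\Theta/\Lambda]\le4\,\mathbb E\frac{Y^2}{(Q-1)^2+Y^2}=\frac4Q .
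$$
Set $\Gamma=4/Q$ and $\mu=\varepsilon^{2/3}$.

*Case $\alpha=\frac12$.* Take $\varphi(\zeta)=\zeta\,l(\zeta)^2/l(1)^2$ with $l(\zeta)=\ln\big(1+\frac Q{1+\zeta}\big)$. For $\operatorname{Re}c\ge0$,
$$
|\ln(1+c)|\le\int_0^{|c|}\frac{dt}{\sqrt{1+t^2}}\le\min\left\{|c|,\sqrt{2|c|}\right\}.
$$
So $|\varphi|\le2Q/l(1)^2\le Q$ for large $Q$, and $|\operatorname{Im}l(iY)|\le\min\{\frac\pi2,\frac Q{|Y|}\}$. Since $\operatorname{Re}(iY\,l^2)=-2Y\operatorname{Re}l\operatorname{Im}l$, we obtain
$$
\mathbb E[\Theta\Lambda^{-1/2}]\le\frac{16\sqrt\mu}{l(1)^2}\,\mathbb E\Big[|Y|\big(\operatorname{Im}l(iY)\big)^2\Big]\lesssim\frac{\sqrt\mu}{\ln Q}.
$$
Set $\Gamma\asymp\sqrt\mu/\ln Q$ and $\mu=(\varepsilon\ln\frac1\varepsilon)^{2/3}$.

In all three cases $\varepsilon/\Gamma\asymp\mu$, which proves the theorem. ∎

Fix $\alpha,L,R,\sigma$. Call a sequence of real numbers *attainable* if, for one method, it bounds $\mathbb E[F(x_k)]-F(x_*)$ for all $k$, all dimensions and all instances satisfying (i) and (ii).

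**Corollary 1.** *For $\alpha\ne\frac12$, a rate $\mathrm O(k^{-p})$ is attainable, and no rate $\mathrm o(k^{-p})$ is. For $\alpha=\frac12$, a rate $\mathrm O(k^{-2/3+\epsilon})$ is attainable for every $\epsilon>0$, and no rate $\mathrm o((\ln k/k)^{2/3})$ is.*

*Proof.* The upper bounds follow from Theorem 1, applied with a slightly smaller exponent when $\alpha=\frac12$. For the lower bounds, average the supposed rate over $k\le T$, let $T\to\infty$, and compare with Theorem 2. ∎

For comparison, we recall what happens when only the output has to be accurate. Let $L=R=1$ and $g=0$, and let the noise be additive. Apply SGD with a constant step $t\le1$ and average the first $T$ iterates. Diagonalizing $H$ bounds the expected error of the average by
$$
\max_{\lambda>0}\frac{\min\{1,tT\lambda\}^2}{(tT)^2\lambda}+\frac\nu T\max_{\lambda>0}\frac{\min\{1,tT\lambda\}^2}{\lambda^{1-\alpha}}\le\frac1{tT}+\frac\nu T(tT)^{1-\alpha}.
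$$
A suitable $t$ makes this $\mathrm O(T^{-1}+\varepsilon^{1/(2-\alpha)})$, where $\varepsilon=\nu/T\le1$.

No output can improve on the second term. Take $n=1$, $H=\varepsilon^{1/(2-\alpha)}$, $x_*=\pm1$ and Gaussian noise of variance $\nu H^\alpha$. The two laws of the $T$ answers have Kullback–Leibler divergence $2$, so every output has expected error $\gtrsim H$ for one of the signs.

By Corollary 1, test points therefore match the rate of the averaged output exactly when $\alpha<\frac12$. For $\alpha=1$ the two rates are $k^{-2/3}$ and $k^{-1}$.

## 5 Application to $\ell_1$-regularized regression

As an illustration, consider
$$
\min_x\ \tfrac12\,\mathbb E\big(\langle\mathbf u,x\rangle-t\big)^2+\lambda\|x\|_1
$$
for a stream of independent samples $(\mathbf u,t)$ with $\|\mathbf u\|\le1$ and $|t|\le1$. Here $H=\mathbb E[\mathbf u\mathbf u^T]$ and $w=(\langle\mathbf u,x\rangle-t)\mathbf u$. The noise satisfies
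$$
\mathbb E\langle H^{-\alpha}\eta,\eta\rangle\le(1+\|x\|)^2\operatorname{tr}H^{1-\alpha}.
$$
So (i) and (ii) hold with $x_0=0$, $g'(x_0)=0$, $L=1$, any $R\ge\max\{1,\|x_*\|\}$ and any $\nu\ge2\operatorname{tr}H^{1-\alpha}$. In this example, (2) is thus implied by the usual capacity condition on the features. The forecast is a componentwise soft-thresholding:
$$
y_j=\operatorname{sgn}\left(\bar y_j-\frac{s_j}{2}\right)\max\left\{\left|\bar y_j-\frac{s_j}{2}\right|-\frac{A\lambda}{2},\,0\right\}.
$$
By Theorem 1, for $\alpha\neq\frac12$ these thresholded test points have expected error $\mathrm O\big(R^2(k^{-2\beta}+(\nu/k)^p)\big)$, and $p>\frac12$.

Theorem 2 does not claim optimality for this particular oracle. Its answers carry information on $H$, which matrix-based methods such as [12] can exploit. We also leave open the exact subpolynomial factor at $\alpha=\frac12$, and whether Theorem 1 holds without the random clock.
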